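# CONTINUITY AND THE TESTABLE CONTENT OF MONOTONE COMPARATIVE STATICS

Claude

*Autonomous unpublished manuscript*

We ask which finite sets of choices are consistent with a continuous quasisupermodular objective. Without continuity, or with supermodularity in place of quasisupermodularity, a finite test settles the matter. With five or more choice variables, and data that may record indifference, we show that the problem is undecidable, and indeed $\Sigma^1_1$-complete. It remains undecidable when the objective must be infinitely differentiable. In both cases, no recursively enumerable list of revealed preference axioms exhausts the testable implications.

KEYWORDS: Quasisupermodular, single crossing, revealed preference, continuity, undecidability.

## 1. INTRODUCTION

CONTINUITY IS USUALLY REGARDED as an assumption that finitely many observations cannot contradict. Demand data consistent with a nonsatiated utility are consistent with a continuous one (Afriat (1967)), and Nishimura, Ok, and Quah (2017) extend this principle to a wide range of choice problems. Likewise, any supermodular function on a finite grid has a smooth supermodular extension.

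Milgrom and Shannon (1994) showed that the exact condition for maximizers to rise with the constraint set is an ordinal one, *quasisupermodularity*. They also argued that assumptions such as smoothness do not drive conclusions about the direction of change. Applied models nevertheless impose the ordinal condition and continuity together. What does the pair say about data? When can a finite quasisupermodular table, like the one in their Example 1, be filled in continuously?

We find that continuity matters even for a four-by-four table without ties. With five choice variables and observed indifferences, no algorithm can determine what it rules out. The consistent data sets then form a $\Sigma^1_1$-complete set, as complicated as the form of the question permits. Requiring smoothness does not restore decidability.

The reason is that single crossing turns two indifferences into a continuum of them. If a change is a matter of indifference at both a low and a high value of another variable, it is so at every value in between. Finite data can thus force two functions to coincide. Continuity makes those functions pass through every intermediate level, so that they can be composed. We use this to write equations among homeomorphisms as choice data, and then to write arithmetic as such equations.

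Measurement theorists have long known that continuity or solvability can acquire empirical content when combined with other axioms (Adams, Fagot, and Robinson (1970), Wakker (1988)). Their leading example is the additive representation theorem of Debreu (1960), which we use below. Its implications for finite data, however, can be checked by linear programming. Chambers, Echenique, and Shmaya (2014, 2017) formalize empirical content and give conditions under which it can be recursively enumerated. Our results exhibit a standard theory for which it cannot. The closest hardness result we know is that of Echenique (2014), who shows that testing separability is NP-complete.

On complementarity itself, Chambers and Echenique (2009) show that an increasing quasisupermodular function on a finite lattice is supermodularizable. Lazzati, Quah, and Shirai (2018) develop tests of single crossing, and Kukushkin, Quah, and Shirai (2016) find an obstruction to completing revealed preferences that does not involve continuity.

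Section 2 states the results. Section 3 supplies an additivity theorem and an extension theorem. Section 4 translates equations into data, and Section 5 translates arithmetic into equations. Section 6 lists open questions, and an Appendix treats smooth extensions.

## 2. THE TESTABLE CONTENT OF QUASISUPERMODULARITY

Give $\mathbb R^n$ the componentwise order. A *box* is an order interval $[a,b]$, possibly with degenerate sides. A function $f$ is *quasisupermodular* if
$$\operatorname{sgn}[f(x)-f(x\wedge y)]\le \operatorname{sgn}[f(x\vee y)-f(y)]\quad\text{for all }x,y.$$
This property survives strictly increasing transformations of $f$, nondecreasing transformations of individual coordinates, and the addition of variables on which $f$ does not depend. In particular, a quasisupermodular function on a box extends to $\mathbb R^n$ by projection onto the box.

LEMMA 1: *A function $f$ on a box is quasisupermodular if and only if, whenever $y\le y'$ and $y_k=y'_k$, the sign of $f(y'+t\mathbf e_k)-f(y+t\mathbf e_k)$ is nondecreasing in $t$.*

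PROOF: The condition is a special case of the definition. Conversely, the pair $(x\wedge y,x)$ is carried to $(y,x\vee y)$ by raising, one at a time, coordinates in which its two members agree. *Q.E.D.*

We use one consequence repeatedly and call it *squeezing*. Translate an ordered pair in coordinates where its members agree. If the sign of the comparison is the same at two translations $v\le v'$, then it is the same at every translation between them.

A *data set* is a finite list of pairs $y\le y'$ in $\mathbb Z^n$, each with the set chosen from the sublattice $\{y,y'\}$. A function *rationalizes* the data if these are its sets of maximizers. Each observation therefore says that $f(y)$ is less than, equal to, or greater than $f(y')$. Integer coordinates are no restriction, since each axis can be rescaled.

THEOREM 1: *Let $G$ be the set of integer points of a box with integer corners containing the data.*

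(i) *The data have a quasisupermodular rationalization on $\mathbb R^n$ if and only if they have one on $G$. It can be taken upper semicontinuous.*

(ii) *The data have a supermodular rationalization on $\mathbb R^n$ if and only if they have one on $G$. It can be taken $C^\infty$.*

*Both questions are therefore decidable.*

PROOF: Necessity follows by restriction. For (i), extend $f$ to the box by
$$F(y)=\max\{f(j): j\in G,\ \|j-y\|_\infty\le 1/2\}.$$
This function is upper semicontinuous. If $j,j'$ attain the maxima for $x,y$, then $j\wedge j'$ and $j\vee j'$ are feasible for $x\wedge y$ and $x\vee y$. So $F$ inherits quasisupermodularity.

For (ii), extend $f$ by rounding each coordinate to the nearest grid value, and convolve with a smooth density supported in $(-1/2,1/2)^n$. Both steps preserve supermodularity and the values on $G$.

The first question is decided by listing the rankings of $G$, and the second by linear programming. *Q.E.D.*

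Upper semicontinuity cannot be replaced by continuity in part (i).

| | $x=1$ | $x=2$ | $x=3$ | $x=4$ |
|---|---|---|---|---|
| $t=1$ | 11 | 10 | 6 | 5 |
| $t=2$ | 4 | 1 | 3 | 2 |
| $t=3$ | 16 | 13 | 15 | 14 |
| $t=4$ | 8 | 7 | 12 | 9 |

EXAMPLE 1—A quasisupermodular table with no continuous quasisupermodular extension.

The difference between any later row and any earlier row changes sign at most once, from negative to positive. The same holds for columns, so the table is quasisupermodular.

Suppose that $f(x,t)$ is a continuous quasisupermodular extension, and choose $t\in(2,3)$ with $f(1,t)=11.5$. Then Lemma 1 gives three inequalities:

- Since $f(1,t)>f(1,1)$, we have $f(2,t)>f(2,1)=10$.
- Since $f(4,2)>f(2,2)$, we have $f(4,t)>f(2,t)>f(4,4)$.
- Since $f(3,3)<f(1,3)$, we have $f(3,t)<f(1,t)<f(3,4)$.

Raising the second coordinate from $t$ to $4$ is thus strictly desirable at $x=3$ and strictly undesirable at $x=4$, a contradiction.

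One might hope to list all such obstructions. Our main theorems say that this is impossible. Recall that a set of integers is *arithmetical* if it is definable using finitely many quantifiers over integers. It is $\Sigma^1_1$ if membership asserts the existence of an integer sequence with an arithmetical property. It is $\Sigma^1_1$-*complete* if, in addition, every $\Sigma^1_1$ set reduces to it by a computable map. A complete set is not arithmetical (Rogers (1967, Chapter 16)).

THEOREM 2 (Undecidability Theorem): *For each $n\ge5$, the data sets rationalized by a continuous quasisupermodular function on $\mathbb R^n$ form a $\Sigma^1_1$-complete set.*

THEOREM 3: *For each $n\ge5$, an algorithm assigns a data set in $\mathbb R^n$ to every polynomial equation with integer coefficients, with the following property. If the equation has a solution in positive integers, the data have a $C^\infty$ quasisupermodular rationalization. Otherwise they have no continuous quasisupermodular rationalization.*

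Both are proved in Section 5. It suffices to treat $n=5$, since further coordinates can be held at zero.

COROLLARY 1: *Let $n\ge5$, and let $\mathcal F$ be any class of continuous quasisupermodular functions on $\mathbb R^n$ containing all the $C^\infty$ ones. The data sets with no rationalization in $\mathcal F$ are not recursively enumerable.*

PROOF: The polynomial equations without positive integer solutions are not recursively enumerable (Matiyasevich (1993)). Apply Theorem 3. *Q.E.D.*

So no effective list of axioms, each checkable on a finite data set, characterizes such a class. Otherwise a search for violations would enumerate the rejected data. Nor does the difficulty come from missing observations.

COROLLARY 2: *The integer-valued tables on finite boxes of $\mathbb Z^5$ that have a continuous quasisupermodular extension do not form an arithmetical set.*

PROOF: A data set has a continuous quasisupermodular rationalization exactly when one of the finitely many tables of ranks on $G$ consistent with it has such an extension. Apply Theorem 2. *Q.E.D.*

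## 3. ADDITIVITY AND EXTENSION

We need one tool for drawing conclusions from data and another for constructing objectives.

### *Additivity*

Debreu's (1960) theorem, for a product of three intervals, reads as follows. Suppose that a continuous function is strictly increasing in each argument. Suppose also that its comparison of any two points with a common coordinate is independent of the value of that coordinate. Then it has the same ranking as a sum of three continuous functions of one variable.

THEOREM 4: *Let $f$ be continuous and quasisupermodular on $\prod_{k=1}^3[0,d_k]$, with the same value at all eight corners. Put $\alpha_k(t)=f(t\mathbf e_k)$, and suppose that $\alpha_k(t_k)>\alpha_k(0)$ for each $k$. Let*
$$X_k=\{t:\alpha_k(0)\le\alpha_k(t)\le\alpha_k(t_k)\},\qquad X=X_1\times X_2\times X_3.$$
*Then there is a continuous, strictly increasing $\sigma$ on the interval $f(X)$ such that $\sigma\circ f$ is additively separable on $X$.*

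PROOF: By squeezing, $f$ takes the same values on opposite faces. Squeezing again gives:

$(*)$ If $y\le y'$ and $y_k=y'_k$, the comparison of $y$ and $y'$ does not depend on this common coordinate.

Applying $(*)$ twice, points that differ only in coordinate $k$ are ranked by $\alpha_k$. Hence $f(y)=F(\alpha_1(y_1),\alpha_2(y_2),\alpha_3(y_3))$, with $F$ strictly increasing in each argument. The function $F$ is continuous because a continuous surjection between compact metric spaces is a quotient map.

Restrict $F$ to $\prod_k[\alpha_k(0),\alpha_k(t_k)]$. Each value in the $k$th factor is attained by $\alpha_k$ both on $[0,t_k]$ and on $[t_k,d_k]$. Given two points with a common coordinate, represent the other coordinates of the first by low preimages and those of the second by high preimages. The representatives are ordered, so $(*)$ verifies Debreu's hypothesis.

The resulting $\sigma$ is a strictly increasing bijection between intervals, and hence is continuous. *Q.E.D.*

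### *Extension*

Call a finite family of boxes with integer corners *admissible* if it has the following property. Whenever the least corner $a$ of some member and the greatest corner $b$ of some member satisfy $a\le b$, the box $[a,b]$ is also a member.

The *enlargement* of $[a,b]$ is $[a-\tfrac14\mathbf 1,b+\tfrac14\mathbf 1]$. Fix a smooth, nondecreasing, Lipschitz map $\pi:\mathbb R\to\mathbb R$ equal to $j$ on $[j-\frac13,j+\frac13]$ for each integer $j$, and apply it to vectors coordinatewise. It maps the enlargement of a box onto the box.

THEOREM 5 (Extension Theorem): *Let $W$ be the union of an admissible family, and let $g:W\to\mathbb R$ be Lipschitz and quasisupermodular on each member. Then some Lipschitz quasisupermodular function on $\mathbb R^n$ agrees with $g$ at the integer points of $W$.*

PROOF: If two boxes meet, their intersection contains a point lying coordinatewise between any given point of one and any given point of the other. Disjoint members are at distance at least one. So $g$ is Lipschitz on $W$, and it has a Lipschitz extension $\bar g$ to $\mathbb R^n$ (McShane (1934)). Put $f_0=\bar g\circ\pi$. This function is quasisupermodular on each enlargement. Let $\Lambda>0$ bound its slopes in the coordinate directions.

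Let $Q\supset W$ be a box of $\ell_1$-diameter $d\ge1$, and put $\delta=1/(4d)$. With $a$ and $b$ ranging over the least and greatest corners of members, define
$$h^+(y)=\min_b\Big[\max_k(y_k-b_k)+\delta\sum_k(y_k-b_k)\Big],$$
$$h^-(y)=\min_a\Big[\max_k(a_k-y_k)+\delta\sum_k(a_k-y_k)\Big],$$
$$f=f_0+(2\Lambda/\delta)\max\{0,h^+,h^-\}.$$
Both $h^+$ and $h^-$ are nonpositive on $W$, so $f=g$ at its integer points. In every coordinate direction, $h^+$ has slope at least $\delta$ and $h^-$ has slope at most $-\delta$.

Within $Q$, let
$$Q_+=\{h^+\ge\max(0,h^-)\},\qquad Q_-=\{h^-\ge\max(0,h^+)\}.$$
The first is a closed upper set on which all coordinate slopes of $f$ are at least $\Lambda$. The second is a closed lower set on which they are at most $-\Lambda$. Label points $+1$ on $Q_+$, $-1$ on $Q_-\setminus Q_+$, and $0$ elsewhere. The label is nondecreasing. Where it is $0$, we have $f=f_0$.

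Take distinct $y\le y'$ with $y_k=y'_k$, and put $\Delta(t)=f(y'+t\mathbf e_k)-f(y+t\mathbf e_k)$. The range of $t$ divides into finitely many closed intervals, in whose interiors both labels are constant. On each such interval $[t_0,t_1]$, one of three cases holds.

- The labels differ. Then the slope bounds make $\Delta$ nondecreasing.
- Both labels are $+1$, or both are $-1$. Then $\Delta$ is everywhere positive, or everywhere negative, respectively.
- Both labels are $0$. Then $h^-(y+t_0\mathbf e_k)\le0$ and $h^+(y'+t_1\mathbf e_k)\le0$. By the choice of $\delta$, some corners satisfy
$$a-\tfrac14\mathbf 1\le y+t_0\mathbf e_k\le y'+t_1\mathbf e_k\le b+\tfrac14\mathbf 1.$$
Since $a$ and $b$ are integer points, $a\le b$. All the points concerned therefore lie in the enlargement of one member, where $f_0$ is quasisupermodular.

In every case the sign of $\Delta$ is nondecreasing on the closed interval, and hence it is nondecreasing throughout. By Lemma 1, $f$ is quasisupermodular on $Q$. Extend it by projection. *Q.E.D.*

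## 4. EQUATIONS AS CHOICE DATA

A *system* has finitely many unknown increasing homeomorphisms of $[0,1]$, and finitely many conditions of the forms
$$\text{(a) }\chi=\varphi\psi,\qquad\text{(b) }\varphi(p)=q,\qquad\text{(c) }\varphi=\psi\text{ on }[p,q].$$
Here $p,q\in[0,1]$ are rational, and juxtaposition denotes composition. With auxiliary unknowns, these conditions can be imposed on arbitrary words in the unknowns and their inverses.

We require every system to contain an unknown $\iota$, necessarily the identity, with the equations $\varphi=\iota\varphi$ and $\varphi=\varphi\iota$ for every unknown $\varphi$. Writing $m_j=(j+2)/6$, we also require unknowns $A,B,D$ with
$$AB=BA,\quad DA=BD,\quad DB=A^2D,\quad D(m_0)=m_0,\quad A(m_j)=m_{j+1}\ \ (-1\le j\le2).\tag{1}$$

A solution is *calibrated* if there is an open interval $\Omega$, preserved by $A,B,D$, with an increasing homeomorphism $\xi:\Omega\to\mathbb R$ such that $\xi(m_j)=j$ for $-1\le j\le3$ and, in this coordinate,
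$$A(t)=t+1,\qquad B(t)=t+\sqrt2,\qquad D(t)=\sqrt2\,t.$$
Fix a $C^\infty$ diffeomorphism $\kappa:\mathbb R\to(0,1)$ equal to $(t+2)/6$ on $[-1,3]$, to $-1/t$ near $-\infty$, and to $1-1/t$ near $+\infty$. A solution is *standard* if it is calibrated with $\xi=\kappa^{-1}$.

THEOREM 6: *An algorithm assigns to each system a data set in $\mathbb R^5$ with these properties.*

(i) *If the data have a continuous quasisupermodular rationalization, the system has a calibrated solution.*

(ii) *If the system has a standard solution, the data have a Lipschitz quasisupermodular rationalization.*

(iii) *If it has a standard solution consisting of $C^\infty$ diffeomorphisms of $[0,1]$, the data have a $C^\infty$ quasisupermodular rationalization.*

We describe the data and prove (i) and (ii) here. Part (iii) is proved in the Appendix.

### *The Data*

Let $L$ be a common denominator of the rationals in the system. Introduce one *panel* for each equation of type (a), and one further *additive panel*. Number them $i=1,\dots,I$, and write
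$$f_i(z,w,x)=f(i,-i,z,w,x).$$
*Row* $k$ of panel $i$ is the function $f_i(k,0,\cdot)$ on $[0,2L]$. Equation panels have rows $0$ and $1$, called *lower* and *upper*. The additive panel has rows $0,1,2$. The *left* and *right halves* of a row are its restrictions to $[0,L]$ and $[L,2L]$.

A *link* specifies two rows, in distinct panels, that are to agree on an interval with integer endpoints. Denoting the equation of a panel by $\chi=\varphi\psi$, we link:

- the right halves of all lower rows;
- the left halves of lower rows having the same $\psi$;
- the left halves of upper rows having the same $\chi$;
- the right halves of upper rows having the same $\varphi$;
- for each nontrivial condition (c), the lower rows of $\varphi=\iota\varphi$ and $\psi=\iota\psi$, on $[pL,qL]$;
- rows $0,1,2$ of the additive panel to the lower rows of $\iota=\iota\iota$, $A=\iota A$, and $B=\iota B$, on $[0,L]$, $[m_0L,m_2L]$, and $[m_0L,m_1L]$, respectively.

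Number the links $s=1,\dots,N$, and let $[x_s,x'_s]$ be the interval of link $s$. Put
$$z_s=s+2,\qquad w_s=N+3-s,\qquad Z=N+3.$$
For integers $z\in[0,Z]$, define $\rho_i(z)$ as follows. It equals $z$ if $z$ is a row number of panel $i$. It is the number of the linked row if $z=z_s$ and link $s$ involves panel $i$. Otherwise it is $0$. In particular, $\rho_i(Z)=0$.

The observations are the following.

**(O1)** $f_i(z,0,x)=f_i(\rho_i(z),0,x)$, for all panels $i$, all integers $z\in[0,Z]$, and $x\in\{0,2L\}$.

**(O2)** $f_i(z_s,0,x)=f_i(z_s,w_s,x)=f(0,-I,z_s,w_s,x)$, whenever link $s$ involves panel $i$ and $x\in\{x_s,x'_s\}$.

**(O3)** The lower row $r$ of each equation panel has $r(0)=r(2L)$. In panel $\iota=\iota\iota$, it has $r(0)<r(1)<\dots<r(L)$ and $r(j)=r(2L-j)$ for integers $0\le j\le L$. For each condition (b), the lower row of $\varphi=\iota\varphi$ has $r(pL)=r(2L-qL)$.

**(O4)** In the additive panel, every corner of $[0,Z]\times[0,2]\times[0,2L]$ is indifferent to the origin. Also $f_i(0,0,0)<f_i(1,0,0)<f_i(2,0,0)$ and $f_i(0,0,0)<f_i(0,1,0)$.

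Each observation compares two ordered integer points, as required.

### *From an Objective to a Solution*

PROOF OF (i): Let $f$ be a continuous quasisupermodular rationalization. By (O1) and squeezing in $x$, the function $f_i(z,0,\cdot)$ equals row $\rho_i(z)$. By (O2) and squeezing, linked rows agree on their intervals. So in panel $\chi=\varphi\psi$ we may name the halves of the lower row $\lambda_\psi,\mu$, and those of the upper row $\lambda^+_\chi,\mu^+_\varphi$.

By (O3), after an increasing transformation of $f$ we may assume that
$$\lambda_\iota(j)=\mu(2L-j)=j/L\qquad(j=0,\dots,L).$$
Then $\lambda_\psi(0)=0$ and $\lambda_\psi(L)=1$ for every $\psi$. By continuity, $\lambda_\iota$ and $\mu$ attain every value in $[0,1]$.

In an equation panel, $f_i(0,0,\cdot)=f_i(Z,0,\cdot)$. Squeezing in $z$ shows that the upper and lower rows rank the points of $[0,2L]$ identically. Thus the upper row is $\theta$ composed with the lower row, for a strictly increasing $\theta$. Both rows have intervals as their ranges, so $\theta$ is continuous. Since $\theta\circ\mu=\mu^+_\varphi$, the restriction of $\theta$ to $[0,1]$ depends only on $\varphi$. Call it $\theta_\varphi$.

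The panels $\varphi=\varphi\iota$ and $\varphi=\iota\varphi$ show that $\theta_\varphi$ and $\theta_\iota$ both have range $[\lambda^+_\varphi(0),\lambda^+_\varphi(L)]$. Hence $\hat\varphi=\theta_\iota^{-1}\theta_\varphi$ is an increasing homeomorphism of $[0,1]$.

Now take an equation $\chi=\varphi\psi$ and a point $x$ with $\lambda_\psi(x)\in[0,1]$. Then
$$\lambda_\chi^+(x)=\theta_\varphi(\lambda_\psi(x))=\theta_\iota(\hat\varphi(\lambda_\psi(x))).$$
The transformation of panel $\chi=\iota\chi$ is an injective extension of $\theta_\iota$, and it sends $\lambda_\chi(x)$ to $\lambda^+_\chi(x)$. Therefore
$$\lambda_\chi(x)=\hat\varphi(\lambda_\psi(x)).\tag{2}$$
In particular,
$$\lambda_\varphi(x)=\hat\varphi(\lambda_\iota(x))\quad\text{whenever }\lambda_\iota(x)\in[0,1].\tag{3}$$

Together, (2) and (3) give $\hat\chi=\hat\varphi\hat\psi$. Conditions (b) follow from (3) and (O3). Conditions (c) follow from (3) and the links, since $\lambda_\iota$ attains all of $[p,q]$ on $[pL,qL]$. We have a solution, and we now drop the hats.

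It remains to calibrate it. By (O4), Theorem 4 applies to the additive panel, with $(t_1,t_2,t_3)=(2,1,L)$. After transformation by $\sigma$, its three rows differ by constants at all $x\le L$ with $\lambda_\iota(x)\in[0,1]$. By (3) and the last group of links, $\sigma A-\sigma$ is constant on $[m_0,m_2]$, and $\sigma B-\sigma$ is constant on $[m_0,m_1]$.

Normalize $\sigma(m_0)=0$ and $\sigma(m_1)=1$. On the open interval $\Omega=\bigcup_{j\in\mathbb Z}A^j[m_0,m_1]$, define
$$\xi(A^jt)=\sigma(t)+j\qquad(t\in[m_0,m_1]).$$
Then $\xi=\sigma$ on $[m_0,m_3]$, and $A$ is translation by $1$ in the coordinate $\xi$.

By (1), $Bm_0=Dm_1>m_0$ and $DBm_0=m_2$. If $Bm_0\ge m_2$, we would have $m_2=DBm_0>Dm_1\ge m_2$. Hence $Bm_0<m_2$ and $Bm_1=ABm_0<m_3$. So in the coordinate $\xi$, the map $B$ is translation by some $c>0$ on $[0,1]$. Since it commutes with $A$, the same holds on all of $\Omega$.

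The identities $DA^jm_0=B^jm_0$ show that $D$ preserves $\Omega$. By (1), the continuous function $E(t)=D(t)-ct$ satisfies
$$E(t+1)=E(t),\qquad E(t+c)=E(t)+2-c^2.$$
The first identity makes $E$ bounded, so the second forces $c=\sqrt2$. Having periods $1$ and $\sqrt2$, the function $E$ is constant, and $E(0)=0$. *Q.E.D.*

### *From a Solution to an Objective*

PROOF OF (ii): Given a standard solution, choose an increasing homeomorphism $\tau:[0,L]\to[0,1]$ with $\tau(j)=j/L$ at integers, such that every $\varphi\circ\tau$ is Lipschitz. It suffices to make the sum of all the unknowns, composed with $\tau$, affine on each $[j,j+1]$. Extend $\tau$ by $\tau(2L-x)=\tau(x)$.

In panel $\chi=\varphi\psi$, let $\ell$ equal $\psi\circ\tau$ on the left half and $\tau$ on the right half. Let $\beta$ interpolate $\rho_i$ linearly between integers. Define
$$g_i(z,w,x)=\Phi(\beta(z),\ell(x)),\qquad \Phi(b,t)=(1-b)t+b\,(2+\varphi(t)).\tag{4}$$
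The function $\Phi$ is strictly increasing in both arguments on $[0,1]^2$. Comparisons along either the $z$ axis or the $x$ axis are therefore independent of the other variable, and $g_i$ is quasisupermodular.

In the additive panel, define
$$g_i(z,w,x)=\beta(z)+\max\{0,1-|w-1|\}+\tau(x).$$
Here $\beta$ is linear between integers, and at an integer $z$ it equals $0$, $1/6$, or $\sqrt2/6$ according as $\rho_i(z)$ is $0$, $1$, or $2$. This function is additively separable, hence quasisupermodular.

All these functions are Lipschitz. Their linked rows agree, because they come from a standard solution. Moreover $g_i(z_s,w_s,\cdot)=g_i(z_s,0,\cdot)$, since $w_s\ge3$.

Consider the points
$$a_i=(i,-i,0,0,0),\qquad b_i=(i,-i,Z,2,2L),$$
$$a'_s=(0,-I,z_s,w_s,x_s),\qquad b_{is}=(i,-i,z_s,w_s,x'_s),$$
where $b_{is}$ is defined when link $s$ involves panel $i$. The boxes $[a_i,b_i]$, $[a_i,b_{is}]$, and $[a'_s,b_{is}]$ form an admissible family. Indeed, the first two coordinates prevent $a_i$ from lying below a greatest corner of another panel. The third and fourth prevent $a'_s$ from lying below any $b_i$, or below $b_{is'}$ with $s'\ne s$.

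Put $g=g_i$ on the boxes of the first two kinds. On $[a'_s,b_{is}]$, let $g$ be the common value of the two linked rows, a function of $x$ alone. Boxes of different panels are disjoint, as are boxes of the third kind for different links. The box $[a'_s,b_{is}]$ meets a panel only in the points $(i,-i,z_s,w_s,x)$, where the definitions agree.

Thus $g$ is well defined. Its domain contains every observed point, and substitution verifies (O1)–(O4). Apply Theorem 5. *Q.E.D.*

## 5. ARITHMETIC

By naming intermediate results, any polynomial equation in positive integers can be written as a finite *list* of equations
$$v=1,\qquad v+v'=v'',\qquad vv'=v''$$
in positive integer variables. We represent integers by translations, addition by composition, and multiplication by conjugation.

Encodings of arithmetic in groups of homeomorphisms are not new. See Altınel and Muranov (2008) and Elliott and Levine (2025) for piecewise linear groups, and Koberda and de la Nuez González (2023) for first-order theories of full homeomorphism groups. We give direct constructions because we need arbitrary homeomorphisms and only the conditions available in a system.

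For each variable $v$ of a list we shall have unknowns $U_v$ and $V_v$. Given an unknown $T$ representing the unit, the *arithmetic conditions* are $U_v=V_vTV_v^{-1}$ for every $v$, together with
$$U_v=T,\qquad U_vU_{v'}=U_{v''},\qquad V_vU_{v'}V_v^{-1}=U_{v''}\tag{5}$$
for the three kinds of equations in the list, respectively.

### *Single Equations*

PROOF OF THEOREM 3: Impose the arithmetic conditions with $T=A$. For each $v$, introduce an unknown $P_v$ and require:

- $V_v(m_0)=m_0$, and both $U_v$ and $V_v^{-1}AV_v$ commute with $A$ and $B$;
- $P_v=\iota$ on $[m_0,m_2]$, and $P_v(3/4)=4/5$;
- $P_vA^3V_v=A^3P_vV_v$ and $P_vU_v^3=U_v^3P_v$ on $[m_0,m_3]$.

By Theorem 6, it suffices to prove two implications.

*A solution of the list gives a smooth standard solution.* In the coordinate $\kappa^{-1}$, take $U_v(t)=t+v$ and $V_v(t)=vt$. The points $3/4$ and $4/5$ have coordinates in $(2,3)$. Choose a smooth diffeomorphism of $[0,3]$, supported in $(2,3)$, that carries the first to the second. Let $P_v$ repeat it with period $3$ on $[0,3v+3]$ and be the identity elsewhere. All the conditions hold.

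Near either endpoint of $[0,1]$, an increasing affine map of the coordinate becomes $s\mapsto s/(a+bs)$ with $a>0$, where $s$ is the distance to that endpoint. So all the unknowns are $C^\infty$ diffeomorphisms.

*A calibrated solution gives a solution of the list.* A homeomorphism that commutes with $A$ and $B$ and sends $m_0$ into $\Omega$ preserves $\Omega$. It is a translation there, since its displacement has periods $1$ and $\sqrt2$.

One of $V_v$ and $V_v^{-1}$, say $Y$, sends $m_1$ into $(m_0,m_1]$. Then $YAY^{-1}$ is a positive translation on $\Omega$. The identities $YA^jm_0=(YAY^{-1})^jm_0$ show that $Y$, and hence $V_v$, preserves $\Omega$. Consequently $U_v$ is translation by some $\bar v>0$, and $V_v$ maps the coordinate interval $[0,3]$ onto $[0,3\bar v]$.

The last pair of conditions now reads
$$P_v(t+3)=P_v(t)+3\ \text{ on }[0,3\bar v],\qquad P_v(t+3\bar v)=P_v(t)+3\bar v\ \text{ on }[0,3].$$
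By the first, $P_v(t)-t$ agrees on $[0,3\bar v+3]$ with a continuous function of period $3$. This function vanishes on $[0,2]$ but not identically, so its least positive period is $3$. By the second, $3\bar v$ is also a period. Hence $\bar v$ is an integer.

Thus $U_v=A^{\bar v}$ on $\Omega$, and (5) says that the integers $\bar v$ solve the list. *Q.E.D.*

### *Infinite Sequences of Equations*

For rationals $0<p<q<1$, say that $\varphi$ *advances* $(p,q)$ if it fixes $p$ and $q$ and satisfies $\varphi(t)>t$ between them.

LEMMA 2: *The requirement that $\varphi$ advance $(p,q)$ can be expressed by conditions involving two new unknowns. These conditions imply the requirement in any calibrated solution. Any standard solution meeting the requirement extends to satisfy them.*

PROOF: Put $r=(p+q)/2$, and impose
$$C(m_0)=p,\quad C(m_1)=r,\quad \varphi C=CD\ \text{ on }[m_0,m_1],$$
$$C'(m_{-1})=r,\quad C'(m_0)=q,\quad \varphi C'=C'D^{-1}\ \text{ on }[m_{-1},m_0].$$
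In a calibrated solution, $D$ fixes $m_0$, while $D(t)>t$ on $(m_0,m_1]$ and $D^{-1}(t)>t$ on $[m_{-1},m_0)$. So $\varphi$ advances $(p,q)$.

Conversely, let $C$ be any increasing homeomorphism from $[m_1,Dm_1]$ onto $[r,\varphi r]$. Continue it by $CD^{-j}=\varphi^{-j}C$ for $j\ge1$. Since $D^{-j}m_1\downarrow m_0$ and $\varphi^{-j}r\downarrow p$, it extends to a homeomorphism of $[0,1]$ with the required properties. Construct $C'$ similarly, starting from $[m_{-1},D^{-1}m_{-1}]$ and using $C'D^{-j}=\varphi^jC'$. *Q.E.D.*

PROOF OF THEOREM 2: A continuous function on a box containing the data is coded by an integer sequence giving rational approximations and a modulus of continuity. Agreement with the data is arithmetical in the code. So is failure of quasisupermodularity: it says that, for some rational $\varepsilon>0$, a compact set of pairs violating the condition with margin $\varepsilon$ in the strict inequality is nonempty. The set in the theorem is therefore $\Sigma^1_1$.

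For completeness we use two standard results. By Kleene's normal form theorem, membership of $e$ in a given $\Sigma^1_1$ set is equivalent to the existence of an infinite branch in a tree computable from $e$ (Rogers (1967, Chapter 16)). By the Davis–Putnam–Robinson–Matiyasevich theorem, every computable relation is Diophantine (Matiyasevich (1993)).

Apply the second result to the relation "$u'$ codes an immediate successor of the node $u$ in tree $e$." We obtain, effectively in $e$, a list with distinguished variables $u,u'$. Membership of $e$ is equivalent to the existence of solutions $(v_k)$ of this list, one for each $k\ge0$, such that
$$u'_k=u_{k+1}\quad\text{for all }k\ge0.\tag{6}$$

Form a system with unknowns $S,T,P$, the arithmetic conditions for this list and this $T$, and the following requirements:

- $S,T,P$ commute pairwise, $S(1/5)=4/5$, and $T(2/5)=3/5$;
- $T$ advances $(1/5,4/5)$, and $P$ advances $(2/5,3/5)$;
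- $V_v(1/5)=1/5$, the map $U_v$ commutes with $T$ and $P$, and $V_v^{-1}TV_v$ commutes with $T$;
- $SU_{u'}=U_uS$ on $[1/5,1]$.

The second requirement is expressed by Lemma 2. By Theorem 6, it again suffices to prove two implications.

*A sequence satisfying (6) gives a standard solution.* Choose $S$ with $S(1/5)=4/5$ and $S(t)>t$ on $(0,1)$. The closures of the intervals $J_k=S^k(1/5,4/5)$, $k\in\mathbb Z$, cover $(0,1)$. Identify $J_0$ with $\mathbb R$ by an increasing homeomorphism sending $2/5$ to $0$ and $3/5$ to $1$. Transport this coordinate to each $J_k$ by $S^k$.

Set $v_k=v_0$ for $k<0$. On $J_k$, define
$$T(t)=t+1,\qquad P(t)=t+\tfrac18(1-\cos 2\pi t),\qquad U_v(t)=t+v_k,\qquad V_v(t)=v_kt,$$
where $\pi$ here is the usual constant. Let these maps fix all remaining points. They are increasing homeomorphisms of $[0,1]$, and the requirements follow by substitution. Take $A,B,D$ standard and apply Lemma 2.

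*A calibrated solution gives a sequence satisfying (6).* For $k\ge0$, put $p_k=S^k(1/5)$ and $r_k=S^k(2/5)$. Since $T$ commutes with $S$, it advances $J_k=(p_k,p_{k+1})$. Thus $p_{k+1}$ is the next fixed point of $T$ after $p_k$. An increasing homeomorphism that commutes with $T$ and fixes $p_0$ therefore fixes every $p_k$. This applies to $U_v=V_vTV_v^{-1}$ and to $V_v^{-1}TV_v$.

The map $V_v$ also fixes every $p_k$. Suppose inductively that it fixes $p_k$. Then $V_v(p_{k+1})$ is the next fixed point of $U_v$ after $p_k$, so $V_v(p_{k+1})\le p_{k+1}$. The same argument applied to $V_v^{-1}$ gives the reverse inequality.

Since $P$ commutes with $S$ and $T$, its fixed points in $J_k$ are exactly the points $T^jr_k$, $j\in\mathbb Z$. The map $U_v$ permutes these points and preserves their order. Hence there is an integer $v_k$ with
$$U_vT^jr_k=T^{j+v_k}r_k\qquad(j\in\mathbb Z).$$
Moreover $v_k\ge1$, because $U_v=V_vTV_v^{-1}$ advances $J_k$.

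The first two conditions in (5) give $v_k=1$ and $v_k+v'_k=v''_k$ for the corresponding equations of the list. For the third, put $t=V_vr_k$. Then
$$U_{v''}t=V_vU_{v'}r_k=V_vT^{v'_k}r_k=U_v^{v'_k}t.$$
The point $t$ lies in one of the intervals $[T^jr_k,T^{j+1}r_k)$. The left side shifts the index of this interval by $v''_k$, and the right side shifts it by $v_kv'_k$. So $v''_k=v_kv'_k$.

Finally, evaluating $SU_{u'}=U_uS$ at $r_k$ gives (6). *Q.E.D.*

## 6. CONCLUDING REMARKS

These results leave the monotonicity theorem of Milgrom and Shannon untouched. They concern the cost of combining its hypothesis with continuity. Theorem 1 gives a finite test for an investigator who assumes only upper semicontinuity, or who is willing to assume supermodularity. Between these positions lies a theory whose implications cannot be listed. In particular, for any recursively axiomatized theory that proves only true statements of this kind, there is a data set in $\mathbb R^5$ whose continuous quasisupermodular rationalizability it neither proves nor refutes.

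Several questions remain open. We do not know whether the problem is decidable with two, three, or four variables. Our encoding relies on observed indifference; Example 1 shows that continuity restricts strict choices too, but we do not know whether those restrictions are decidable. Theorem 3 also does not determine the exact complexity of the smooth problem, and it does not cover real-analytic objectives.

## APPENDIX: SMOOTH EXTENSIONS

For a smooth function $f$ and a constant $K>0$, consider the condition
$$\partial_kf(y')-\partial_kf(y)\ge-K|f(y')-f(y)|\quad\text{whenever }y\le y'\text{ and }y_k=y'_k.\tag{7}$$
It makes the difference $\Delta(t)$ in Lemma 1 satisfy $\Delta'\ge-K|\Delta|$. By Gronwall's inequality, a positive $\Delta$ stays positive and a nonnegative $\Delta$ stays nonnegative. So (7) implies quasisupermodularity.

THEOREM A1: *In Theorem 5, suppose also that $g\circ\pi$ is $C^\infty$ near the enlargement of each member and satisfies (7) on that enlargement. Then the extension can be taken $C^\infty$.*

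PROOF: Take one $K$ for all members. Using a cutoff, choose a smooth $f_0$ on $\mathbb R^n$ equal to $g\circ\pi$ on the enlargements. Let $Q\supset W$ be a box with integer corners, and write $\ll$ for strict inequality in every coordinate.

Let $Q^+$ consist of the $y\in Q$ for which no greatest corner $b$ satisfies $y\ll b+\frac14\mathbf 1$. Define $Q^-$ dually, using least corners. These sets are compact. The remainder $Q^0$ is order convex. As in Theorem 5, any ordered pair in its closure lies in the enlargement of one member.

Each $y\in Q^+$ lies in the open upper orthant with vertex $y-\frac14\mathbf 1$, and this orthant misses $W$. Cover $Q^+$ by finitely many such orthants, and cover $Q^-$ similarly by lower orthants. Put
$$\eta(t)=\exp((K+1)t-1/t)\ \text{ for }t>0,\qquad\eta(t)=0\ \text{ otherwise}.$$
For an orthant with vertex $c$, let $\zeta_c(y)$ be $\prod_k\eta(y_k-c_k)$ if the orthant is upper, and $\prod_k\eta(c_k-y_k)$ if it is lower. The sum $\zeta$ of these functions is smooth and vanishes on $W$.

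Since $\eta'\ge(K+1)\eta$, every direction $d\ge0$ with $d_k=0$ satisfies
$$\partial_k\partial_d\zeta\ge(K+1)\sum_c|\partial_d\zeta_c|\ge K|\partial_d\zeta|+\sum_c|\partial_d\zeta_c|.\tag{8}$$
By compactness, the last sum is at least $\varepsilon\|d\|_1$ on $Q^+\cup Q^-$, for some $\varepsilon>0$. For large $M$, the function $f=f_0+M\zeta$ therefore satisfies $\partial_k\partial_df\ge K|\partial_df|$ on $Q^+\cup Q^-$.

Take $y\le y'$ in $Q$ with $y_k=y'_k$. The segment joining them meets $Q^0$ in an interval. Split the segment into an initial piece, that interval, and a final piece, any of which may be empty. Let $\Delta_1,\Delta_2,\Delta_3$ be the increments of $f$ on these pieces.

On the outer pieces, $\partial_kf$ increases by at least $K|\Delta_1|$ and $K|\Delta_3|$. On the middle piece, let $\Delta f_0$ and $\Delta\zeta$ denote increments. By (7) for $f_0$ and (8), the change in $\partial_kf$ there is at least
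$$-K|\Delta f_0|+KM|\Delta\zeta|\ge-K|\Delta_2|.$$
The total change is therefore at least
$$K(|\Delta_1|-|\Delta_2|+|\Delta_3|)\ge-K|\Delta_1+\Delta_2+\Delta_3|.$$

Thus $f$ satisfies (7) on $Q$, and it agrees with $g$ at the integer points of $W$. To extend it to $\mathbb R^n$, first apply $\pi$ and then project onto $Q$. This composite map is smooth, is nondecreasing in each coordinate, and fixes the integer points of $Q$. *Q.E.D.*

PROOF OF THEOREM 6(iii): Repeat the proof of (ii) with $\tau(x)=x/L$ on $[0,L]$. The one-variable functions used there are smooth except at integers, near which $\pi$ is constant. So $g\circ\pi$ is smooth near each enlargement.

On the boxes of the additive panel and of the links, $g\circ\pi$ is additively separable, so the left side of (7) is zero.

On an equation panel, the function $\Phi$ in (4) is smooth, and both its partial derivatives are bounded away from zero. If $k$ is the $z$ coordinate, the two points in (7) give $\Phi$ the same first argument. The left side of (7) is then bounded in absolute value by a constant times the difference of the second arguments. That difference is in turn bounded by a constant times the difference of the values. The case of the $x$ coordinate is symmetric, and all other derivatives vanish.

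Hence (7) holds, and Theorem A1 applies. *Q.E.D.*
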